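# The Minimax Joint Regret of Every Communication Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed online convex optimization in which an adversary activates one agent per round and each link of a network carries a limited number of bits. We determine the minimax joint regret, up to polylogarithmic factors, for every network, all link bandwidths, every dimension and every vector of activation counts. The answer is a minimum over all partitions of the agents, where the diameter of a cell is measured by the time needed to transmit a vector. A single comparator-adaptive protocol attains this rate without knowing the counts. The lower bound holds for arbitrary protocols, even if they are told the whole activation sequence. Both bounds rest on a structural fact: the nodes of any network can be divided into logarithmically many layers, within which distant nodes can barely reach a receiver even by acting together. Finally, adaptivity cannot be extended from activation counts to activation sequences. There are sequences that each allow regret $O(\sqrt T)$ when known in advance, while every protocol suffers $\Omega(T^{2/3})$ on one of them.

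## 1 Introduction

We study how well a group of agents can learn together when the links between them are slow and narrow. The model is distributed online convex optimization for joint regret with communication constraints (DOCO-JC), introduced by Van der Hoeven, Hadiji and Van Erven (2022).

There are $N$ agents at the nodes of a connected graph $\mathcal G$. In round $t=1,\dots,T$, an adversary activates an agent $I_t$, which predicts $w_t\in\mathcal W\subseteq\mathbb R^d$. This agent observes a subgradient $g_t$ at $w_t$ of a convex loss $\ell_t$, with $\|g_t\|\le1$. Each link $e$ then carries $b_e$ bits in each direction. The joint regret is
$$
\mathcal R_T(u)=\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u)\big).
$$

Van der Hoeven et al. showed that agents can do better by cooperating only within clusters. Their method takes a list $\mathcal Q$ of subgraphs of diameter at most $D_{\mathcal Q}$ and requires a common bandwidth $b\gtrsim D_{\mathcal Q}\log d$. For every partition of the active agents into members $\mathcal F_j$ of the list, with diameters $D(\mathcal F_j)$ and $T_j$ activations, it guarantees
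$$
\mathbb E[\mathcal R_T(u)]=\widetilde O\Big(\|u\|\sum_j\sqrt{(1+dD_{\mathcal Q}/b)\,D(\mathcal F_j)\,T_j\ln(1+|\mathcal Q|)}\Big).\tag{1}
$$
Their lower bounds apply to one worst-case activation sequence, and to algorithms that forward a fixed number of bits per gradient.

This leaves the basic questions open. What regret does a given network allow? Is clustering the best that any protocol can do? Can the best clustering be matched without a list of candidates? Diameter and bandwidth alone cannot answer the first question. With $N=d/b$ agents, we will see that the minimax regret is about $\sqrt{NT}$ on a star and about $\sqrt T$ on a complete graph.

The relevant distance is the *transmission time* $\tau(x,y)$: the number of rounds needed to route $d$ bits from $x$ to $y$ through the otherwise idle network. For a set of agents $\mathcal F$, let $\Delta(\mathcal F)=1+\max_{x,y\in\mathcal F}\tau(x,y)$, and let $n(\mathcal F)$ count the activations in $\mathcal F$. We call $n$ the *activation profile* and define
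$$
H(n)=\min_{\mathcal P}\ \sum_{\mathcal F\in\mathcal P}\sqrt{\Delta(\mathcal F)\,n(\mathcal F)},\tag{2}
$$
where $\mathcal P$ ranges over all partitions of the agents. Our main result is that, on the unit ball,
$$
\text{the minimax joint regret for the profile }n\text{ is }\ \widetilde\Theta\big(H(n)\big).\tag{3}
$$
This holds for every network and all bandwidths $b_e\ge1$, and one protocol attains it for all profiles simultaneously (Theorems 4 and 6).

Compared with (1), the list $\mathcal Q$ and the bandwidth requirement disappear. The product of delay and compression cost is replaced by $\Delta(\mathcal F)\le1+D(\mathcal F)+\lceil d/b\rceil$, which can be far smaller than this sum. Notice also that (2) lets every cell use the entire network as if the other cells did not exist. Thus competition for links costs only logarithmic factors.

The profile ignores the order of the activations. Theorem 10 shows that no protocol can be near-optimal for every order separately.

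**Approach and Organization of the Paper.** The main difficulty is that $\tau$ describes pairs of agents, while learning involves many senders at once. For example, the hub of a large star is far from each leaf in transmission time, but it can receive $d$ bits from all leaves together in one round. Section 2 controls this effect with a layering lemma, and uses the lemma to let separated clusters sum their gradients concurrently. Section 3 creates such clusters online. Section 4 uses the same lemma to order the activations so that agents learn little about recent gradients, whatever protocol they run. Section 5 treats adaptation to the order. Proofs are in the appendices.

### 1.1 Related Work

**Joint Regret.** Besides Van der Hoeven et al. (2022), the closest works have no bit constraints. Hsieh et al. (2022) bound joint regret in terms of delays. Cesa-Bianchi et al. (2020) study agents that observe only their neighbors' losses. Gatmiry and Schneider (2024) determine the minimax regret for a transitive pattern of visible losses that is known in advance. Theorem 10 shows that not knowing such a pattern can cost a polynomial factor.

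**Communication-Limited Optimization.** For collective regret, where all agents are active in every round, Yang et al. (2026) obtain rates that are tight in terms of a spectral gap and a compression factor. Tyurin (2026) characterizes nonconvex stochastic optimization under link bandwidths by minimum cuts, for zero-respecting methods with a restricted class of compressors. Neither setting has adversarial activations.

**Bounds for Each Topology.** Transmission times come from flows over time (Ford and Fulkerson, 1958). Related quantities govern distributed computation on a given topology (Chattopadhyay et al., 2017; Haeupler et al., 2021). Optimality for every profile is an analogue of the order-oblivious instance optimality of Afshani et al. (2017). We credit further techniques where they are used.

### 1.2 Further Assumptions and Notation

The graph $\mathcal G=(\mathcal N,\mathcal E)$ is undirected, $N\ge2$, and the $b_e$ are positive integers. Agents know the network, the horizon, the round number and their own identity. Only $I_t$ is told who is active. An agent may send different strings on different links, and all transmitted bits are counted, including meta-data. Local computation is unrestricted.

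The adversary may use everything that has happened so far, including $w_t$ when it chooses $g_t$. Norms are Euclidean. The domain $\mathcal W$ is closed and convex, contains $0$, and lies in the ball of a known radius $U\ge1$ around $0$. This radius enters only through
$$
L=\lceil\log_2(4NdTU)\rceil .
$$
All constants are universal, and tildes in our results hide powers of $L$.

**Flows.** The *time-expanded network* has vertices $(v,t)$. It has a waiting arc $(v,t)\to(v,t+1)$ of infinite capacity, and an arc $(v,t)\to(v',t+1)$ of capacity $b_e$ for each link $e=\{v,v'\}$. For $A\subseteq\mathcal N$, let $\phi_r(A,v)$ be the maximum flow from $A\times\{0\}$ to $(v,r)$, which is infinite if $v\in A$. Set
$$
\tau(A,v)=\min\{r\ge0:\phi_r(A,v)\ge d\},\qquad\tau(\varnothing,v)=\infty .
$$
We identify nodes with singletons and write $B(x,r)=\{v:\tau(x,v)\le r\}$.

## 2 Transmission Times and Concurrent Communication

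We first record the elementary properties of these quantities.

**Lemma 1.** *For nonempty $A,A',S\subseteq\mathcal N$, a node $v$ and integers $k,r\ge1$:*

*(a) $\phi_r(A\cup A',v)\le\phi_r(A,v)+\phi_r(A',v)$ and $\phi_{kr}(A,v)\ge k\,\phi_r(A,v)$.*

*(b) $\tau(S,v)\le\max_{x\in A}\tau(S,x)+\tau(A,v)$.*

*(c) On pairs of nodes, $\tau$ is a metric, and $\operatorname{dist}_{\mathcal G}\le\tau\le\operatorname{dist}_{\mathcal G}+\lceil d/\min_e b_e\rceil$.*

The star shows that $\tau(A,v)$ can be much smaller than $\min_{x\in A}\tau(x,v)$. A network may also contain hubs of hubs, and so on. The next lemma says that such a hierarchy has only logarithmic depth.

**Lemma 2 (Layering).** *For every integer $r\ge1$ there are sets $\mathcal N=X_0\supseteq X_1\supseteq\dots\supseteq X_{2L}=\varnothing$ such that*
$$
\tau\big(X_j\setminus B(v,8Lr),\,v\big)>r\qquad\text{for all }j\text{ and all }v\in X_j\setminus X_{j+1}.
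$$

To prove this, we trace a flow backwards through the hierarchy. Each step increases the entropy of its origin by a constant, and the entropy cannot exceed $\ln N$. Entropy increments are used in a similar way for random walks (Benjamini et al., 2015).

Under a linear network code, a small flow means interference of small rank, which a receiver can project away. This gives our communication primitive.

**Lemma 3 (Concurrent Summation).** *Let $r\ge1$ be an integer and $p>4drN^2$ a prime. The nodes can be partitioned into at most $2L$ layers so that each layer $Y$ has a procedure with the following properties.*

*The procedure takes $4r$ steps, each sending $b_e$ elements of $\mathbb F_p$ in each direction of each link $e$. Let $C\subseteq Y$ be any set of centers. Suppose each agent $v$ knows the centers $x\in C$ with $v\in B(x,r)$, and holds a vector $a_{x,v}\in\mathbb F_p^d$ for each of them. If $x\in C$ is the only center in $B(x,24Lr)$, then every agent in $B(x,r)$ obtains $\sum_{v\in B(x,r)}a_{x,v}$.*

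The agents in $B(x,r)$ need no information about which distant centers are in use.

## 3 Learning the Best Partition

The protocol maintains overlapping clusters, which we call *stations*. A station has a center $x$, a radius $r$ and a level $\lambda$, and it *covers* $B(x,r)$. Radii are powers of two up to $4T$. Levels are the powers of two below $\lambda^*$, the smallest power of two that is at least $T$. We call $(\lambda,r)$ the *type* of the station. There are at most $L$ radii, and at most $L$ levels even if $\lambda^*$ is counted.

For each type, time is cut into *periods* of $\kappa r$ rounds, where $\kappa=\Theta(L^9)$ is fixed in Appendix B. A station founded in period $k$ *operates* from period $k+2$ onwards. Founding the same station again has no effect.

The agents covered by a station hold identical replicas of its learner, which makes one prediction per period. The gradients assigned to the station in one period are summed during the next. To absorb this delay, the learner alternates between two copies of the algorithm of Cutkosky and Orabona (2018), following Weinberger and Ordentlich (2002).

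> **Algorithm 1: Online clustering with concurrent summation**
>
> In round $t$, agent $I_t$ does the following.
> 1. Find the smallest $\lambda_t\in\{1,2,4,\dots,\lambda^*\}$ such that no operating station of level $\lambda_t$ covers $I_t$. This is the *level of the round*.
> 2. If $\lambda_t=1$, predict $0$. Otherwise choose an operating station of level $\lambda_t/2$ that covers $I_t$, play its prediction, and assign $g_t$ to it.
> 3. If $\lambda_t<\lambda^*$, then independently for each radius $r$, found a station with center $I_t$ and type $(\lambda_t,r)$ with probability $1/(\kappa\lambda_tr)$.
>
> In each period of each type, the network announces the stations founded in the previous period. It also sums each station's gradients from that period, using Lemma 3.

Step 3 adapts the rule of Fotakis and Koutris (2011) for online sum-of-radii clustering. We run it at every level $\lambda$ because the cost of a cell in (2) also grows with its number of activations.

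**Theorem 4 (Regret Bound for Every Profile).** *Algorithm 1 can be implemented within the bandwidths $b_e$ so that, for every adversary and every $\rho\ge0$,*
$$
\mathbb E\Big[\sup_{u\in\mathcal W,\ \|u\|\le\rho}\mathcal R_T(u)\Big]=O\big(1+L^8\rho\,\mathbb E[H(n)]\big),
$$
*where $n$ is the realized activation profile.*

We analyze the *ideal run*, in which an oracle supplies the correct announcements and sums.

**Lemma 5.** *For any integer $\kappa\ge1$, the ideal run satisfies the following with probability at least $1-2^{-L}$.*

*(i) At most $4L$ stations of each type are founded in any period.*

*(ii) For all $\lambda\le\lambda^*$, nodes $x$ and integers $s\ge1$, at most $20L\kappa\lambda s$ rounds of level $\lambda$ have $I_t\in B(x,s)$.*

*(iii) For each type $(\lambda,r)$ and node $x$, at most $\mu=2880L^2$ stations of that type have their center in $B(x,24Lr)$.*

Property (ii) controls the regret against all partitions at once. Properties (i) and (iii) make the communication feasible. The reason for (iii) is that a busy region soon founds a larger station, after which it founds no further stations of that level.

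## 4 Optimality on Every Network

In the lower bounds, $\mathcal W$ is the unit ball, losses are linear, and $\mathcal R_T=\sup_{\|u\|\le1}\mathcal R_T(u)$. Protocols may use arbitrary encodings and shared randomness.

**Theorem 6 (Lower Bound I: Every Profile).** *For every network and every profile $n$, there is an activation sequence with profile $n$ on which every protocol can be forced to suffer*
$$
\mathbb E[\mathcal R_T]=\Omega\big(H(n)/L^6\big),
$$
*even if it knows the sequence in advance.*

Call a sequence of nodes $v_1,\dots,v_m$ *blind* if, for every $k$, the maximum flow from $\{(v_i,i):i<k\}$ to $(v_k,k)$ is at most $d/16$. Its nodes are necessarily distinct. This is a bandwidth-sensitive version of the cooling sequences of Bonato et al. (2024).

**Lemma 7.** *If the activation sequence is a concatenation of blind sequences of lengths $m_1,m_2,\dots$, then every protocol can be forced to suffer $\mathbb E[\mathcal R_T]\ge\frac12\big(\sum_km_k^2\big)^{1/2}$.*

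The main work is to find long blind sequences. Define the *content* of $A\subseteq\mathcal N$ by
$$
\omega(A)=\min\Big\{\sum_{\mathcal F\in\mathcal P}\Delta(\mathcal F):\ \mathcal P\text{ is a partition of }A\Big\}.
$$
This is a discrete one-dimensional Hausdorff content for the metric $\tau$.

**Lemma 8.** *Every nonempty $A\subseteq\mathcal N$ contains a blind sequence of length $\Omega(\omega(A)/L^{10})$.*

The content also determines the worst case over all profiles.

**Corollary 9.** *If the adversary may activate any agent in a nonempty set $A$, then the minimax joint regret is*
$$
\widetilde\Theta\Big(\sqrt{T\min\{T,\omega(A)\}}\Big).
$$

**Examples.** Take a common bandwidth $b$. On a tree or a bounded-degree graph of diameter $D$, distinct nodes have $\tau=\Theta(\operatorname{dist}_{\mathcal G}+d/b)$. Hence $\omega(\mathcal N)=\Theta(\min\{N,D+d/b\})$. On the complete graph, $\tau=\Theta(1+d/(bN))$, so $\omega(\mathcal N)=\Theta(\min\{N,1+d/(bN)\})$. For long horizons, the rate on the complete graph therefore rises with $N$, peaks at $(d/b)^{1/4}\sqrt T$ near $N=\sqrt{d/b}$, and then falls back to $\sqrt T$.

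## 5 The Limit of Adaptivity

Some orders of a given profile are easier than others. One could hope for a protocol that matches, on every activation sequence, the best protocol designed for that sequence. This is impossible even with ample bandwidth.

**Theorem 10 (Lower Bound II: Unknown Order).** *Let $k\ge2$, $T=10k^3$ and $d=1$. There are a tree with $O(T)$ nodes and a family $\mathcal I$ of activation sequences such that:*

*(a) For each sequence in $\mathcal I$, some protocol with bandwidth $O(k\log k)$ has regret $O(\sqrt T)$ for all gradients.*

*(b) Every protocol, with any bandwidth, has expected regret $\Omega(T^{2/3})$ for some sequence in $\mathcal I$ and some fixed sequence of gradients.*

In the construction, an agent cannot tell whether it is continuing a slow trail of activations or taking part in a sudden burst. These two situations call for opposite predictions.

## 6 Conclusion

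The joint regret that a network allows for an activation profile is given by the clustering problem (2). No communication protocol improves on this value by more than logarithmic factors, and one protocol attains it for all profiles.

Several questions remain. Our logarithmic exponents are large and probably not sharp. The adversary in Theorem 6 observes the prediction before choosing the gradient, and we do not know the rate for randomized protocols against oblivious adversaries. Finally, Van der Hoeven et al. (2022) also allow unbounded domains, gradient-dependent bounds and a separate comparator in each cell. Our characterization concerns a common comparator and does not cover these refinements.

## A Details of Section 2

Flows remain feasible under convex combination, concatenation in time, and deletion of paths from a path decomposition. They can be extended by waiting. Since links are symmetric, they can also be reversed in time.

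**Proof of Lemma 1.** For (a), split the paths of a flow according to their source, and repeat a flow in $k$ consecutive time windows.

For (b), take a flow of value $d$ from $A$ to $v$ in $\tau(A,v)$ rounds, and let $d\pi(x)$ be the amount that starts at $x$. For each $x\in A$, take a flow of value $d$ from $S$ to $x$ in $\max_{x'\in A}\tau(S,x')$ rounds. Mixing these with weights $\pi(x)$ delivers exactly the required supplies. Now concatenate.

For (c), symmetry follows by time reversal, and the triangle inequality follows from (b). Flow crosses at most one link per round, which gives the lower bound. Pipelining along a shortest path gives the upper bound. ∎

**Proof of Lemma 2.** Let $K=2L$, $X_0=\mathcal N$, and
$$
X_{j+1}=\big\{v\in X_j:\ \tau(X_j\setminus B(v,8Lr),v)\le r\big\}.
$$
We must show that $X_K$ is empty.

For $v\in X_{j+1}$, there is a probability distribution $\pi_{j,v}$ on $X_j\setminus B(v,8Lr)$ such that the supplies $d\pi_{j,v}$ can be routed to $v$ in $r$ rounds. Let $q_{0,v}$ be the point mass at $v$, and define
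$$
q_{j+1,v}=\sum_x\pi_{j,v}(x)\,q_{j,x}\qquad(v\in X_{j+1}).
$$
By induction, using mixing and concatenation, the supplies $dq_{j,v}$ can be routed to $v$ in $jr$ rounds.

Suppose that $X_K$ contains a node $V_K$. For $j=K-1,\dots,0$, draw $V_j\sim\pi_{j,V_{j+1}}$. Let $h_j$ be the expected Shannon entropy of $q_{j,V_j}$. The entropy of a mixture exceeds the average entropy of its components by their average divergence from it. Hence
$$
h_{j+1}-h_j=\mathbb E\,\mathrm{KL}\big(q_{j,V_j}\,\|\,q_{j+1,V_{j+1}}\big).
$$
Since $h_0=0$ and $h_K\le\ln N\le K/2$, there are $j<K$, $v\in X_{j+1}$ and $x\in X_j\setminus B(v,8Lr)$ with $\mathrm{KL}(q_{j,x}\|q_{j+1,v})\le1/2$. By Pinsker's inequality, the pointwise minimum $\sigma$ of these two distributions has mass at least $1/2$.

The supplies $d\sigma$ can be routed to $x$ within $Kr$ rounds, and also to $v$ within $Kr$ rounds. Reversing the first flow and appending the second gives $\phi_{2Kr}(x,v)\ge d/2$. By Lemma 1(a), $\tau(x,v)\le4Kr=8Lr$. This contradicts $x\notin B(v,8Lr)$. ∎

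**Proof of Lemma 3.** Apply Lemma 2 with $3r$, and take the layers $X_j\setminus X_{j+1}$. Fix a layer $Y$. For $x\in Y$, put $Y_x=Y\setminus B(x,24Lr)$, so that $\tau(Y_x,x)>3r$. For $v\in B(x,r)$, Lemma 1(b) gives $\tau(Y_x,v)>2r$. Together with Lemma 1(a), this yields
$$
\phi_{2r}(x,v)\ge2d\qquad\text{and}\qquad\phi_{2r}(Y_x,v)<d.\tag{4}
$$

*A fixed linear code.* We use the algebraic method of Koetter and Médard (2003). Each $y\in Y$ has an input $z_y\in\mathbb F_p^{2d}$. For $2r$ steps, every transmitted symbol is a fixed linear combination of the sender's input and the symbols it received earlier. The *observation* of $v$ consists of its own input and everything it receives. It has the form $\sum_{y\in Y}\Gamma_{vy}z_y$, where the entries of $\Gamma_{vy}$ are polynomials of degree at most $2r$ in the coefficients.

Let $x\in Y$ and $v\in B(x,r)$. By (4) and integrality of maximum flows, some choice of coefficients routes all of $z_x$ to $v$. Some $2d\times2d$ minor of $\Gamma_{vx}$ is therefore a nonzero polynomial. The product of these minors over all such pairs has degree at most $4drN^2<p$, so it is nonzero at some point. Fix these coefficients. All the maps $\Gamma_{vx}$ with $v\in B(x,r)$ are now injective.

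*Removing interference.* Let $J_{x,v}$ be the sum of the images of $\Gamma_{vy}$ over $y\in Y_x$. When the inputs outside $Y_x$ are zero, the observation of $v$ is a linear function of the symbols crossing a minimum cut between $Y_x\times\{0\}$ and $(v,2r)$. By (4), $\dim J_{x,v}<d$. By injectivity, the preimage $\Gamma_{vx}^{-1}(J_{x,v})$ also has dimension less than $d$.

For each $x$, there is a $d$-dimensional subspace of $\mathbb F_p^{2d}$ that meets all these preimages only in $0$. Indeed, choose its basis vectors one at a time. Each must avoid at most $N<p$ proper subspaces, and these cannot cover the space. Let $E_x$ map $\mathbb F_p^d$ isomorphically onto this subspace. Then $\Gamma_{vx}E_x$ is injective and its image meets $J_{x,v}$ only in $0$. So there are linear maps $K_{x,v}$ with
$$
K_{x,v}\Gamma_{vx}E_x=\mathrm{Id},\qquad K_{x,v}\Gamma_{vy}=0\quad(y\in Y_x).\tag{5}
$$

*Summing.* We run the code backwards, as in Rai and Dey (2009). Reverse every transmission and every local dependency, and keep the coefficients. A matrix entry is a sum over paths of products of coefficients, so this computes the transposed map in $2r$ steps. That is, if each $v$ starts with a vector $\zeta_v$, then each $x\in Y$ obtains $\sum_v\Gamma_{vx}^\top\zeta_v$.

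Take $\zeta_v=\sum_{y\in C:\,v\in B(y,r)}K_{y,v}^\top a_{y,v}$. After applying $E_x^\top$, the center $x$ holds
$$
s_x=\sum_{y\in C}\ \sum_{v\in B(y,r)}(K_{y,v}\Gamma_{vx}E_x)^\top a_{y,v}.
$$
If $x$ is the only center in $B(x,24Lr)$, then $x\in Y_y$ for every other center $y$. By (5), $s_x=\sum_{v\in B(x,r)}a_{x,v}$.

*Broadcasting.* Now run the code forwards, with $z_y=E_ys_y$ for $y\in C$ and $z_y=0$ otherwise. For $x$ as above, all other centers lie in $Y_x$. By (5), each $v\in B(x,r)$ recovers $s_x$ by applying $K_{x,v}$ to its observation. ∎

## B Details of Section 3

### B.1 Proof of Lemma 5

The coins of a round are tossed after its agent and level are determined. So the successive coins of one type that are tossed in a fixed ball, or in a fixed period, form an initial segment of an i.i.d. sequence. We use the Chernoff bound $\Pr(Z\ge a)\le2^{-a}$ for a binomial variable $Z$ and $a\ge6\,\mathbb EZ$.

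(i) A period contains at most $\kappa r$ coins of type $(\lambda,r)$, with total mean at most $1$. More than $4L$ successes have probability at most $2^{-4L}$.

(ii) The claim is trivial if $\lambda=\lambda^*$ or $s\ge T$. Otherwise take the radius $r\in[2s,4s)$. Except with probability $e^{-4L}$, one of the first $4L\kappa\lambda r$ coins of type $(\lambda,r)$ in $B(x,s)$ succeeds. Within $2\kappa r$ further rounds, the resulting station operates and covers $B(x,s)$. No later round in this ball has level $\lambda$. The count is therefore at most $(4L+2)\kappa\lambda r\le20L\kappa\lambda s$.

(iii) Under (ii), at most $480L^2\kappa\lambda r$ coins of type $(\lambda,r)$ are tossed in $B(x,24Lr)$. This many coins have total mean $480L^2$. They give more than $\mu$ successes with probability at most $2^{-\mu}\le2^{-4L}$.

There are at most $3L^2NT\le2^{3L}$ events in total. A union bound completes the proof. ∎

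### B.2 Implementing the Communication

Round each coordinate of $g_t$ towards zero to a multiple of $1/Q$, where $Q=dT\lceil U\rceil$. The result satisfies $\|\widehat g_t\|\le1$ and $\|\widehat g_t-g_t\|\le1/(TU)$. Fix a prime $p>\max\{2QT,16dTN^2\}$ with $\log p=O(L)$. Any sum of the vectors $Q\widehat g_t$ can be recovered from its residue modulo $p$. One step of Lemma 3 takes $O(L)$ rounds of communication.

We also fix a cover-free family (Kautz and Singleton, 1964). It consists of sets $\Sigma_x\subseteq\{1,\dots,J\}$ for $x\in\mathcal N$, with $J=3(\mu+1)^2L=O(L^5)$, such that no set is contained in the union of at most $\mu$ others. To see that it exists, include each element in each set independently with probability $1/(\mu+1)$. The probability of failure is at most $N^{\mu+1}\exp(-J/(e(\mu+1)))<1$.

Each type $(\lambda,r)$ receives one out of every $L^2$ rounds on all links. In each period it performs two tasks.

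1. *Announcements.* The agents flood the names of the centers founded in the previous period for $25Lr$ steps. Under (i), a list has $O(L^2)$ bits, so this takes $O(L^3r)$ rounds. Since $\operatorname{dist}_{\mathcal G}\le\tau$, every agent in a ball $B(x,r)$ learns of every station of this type with center in $B(x,24Lr)$.

2. *Sums.* For each layer and each $j\le J$, the agents run Lemma 3. The centers are those $x$ in the layer that have $j\in\Sigma_x$ and whose station operated in the previous period. The input $a_{x,v}$ is the sum of the vectors $Q\widehat g_t$ that $v$ assigned to this station in that period. Under (iii), each station has an index $j$ that no other center in $B(x,24Lr)$ uses. Its agents can identify such an index from the announcements, and they read the sum from that run. This takes $O(L\cdot J\cdot r\cdot L)=O(L^7r)$ rounds.

Both tasks fit into a period if $\kappa$ is a sufficiently large integer constant times $L^9$. If (i) or (iii) fails, the agents truncate their lists and predict any point of $\mathcal W$ when a step is undefined. The bandwidth limits are thus always respected.

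Couple the real and ideal runs by using the same randomness. By induction over rounds, they coincide on the event $\mathsf G$ of Lemma 5.

### B.3 Proof of Theorem 4

We use the following result, which combines the three reductions in Sections 2–4 of Cutkosky and Orabona (2018). For any $\nu,\beta>0$, there is a deterministic online algorithm with predictions $z_k\in\mathcal W$ such that, for at most $T$ vectors with $\|s_k\|\le\beta$ and for all $u\in\mathcal W$,
$$
\sum_k\langle s_k,z_k-u\rangle=O\Big(\nu+\|u\|\Big(\beta+\sqrt{\textstyle\sum_k\|s_k\|^2}\Big)\ln\Big(e+\frac{\|u\|\beta T}{\nu}\Big)\Big).\tag{6}
$$
A station of radius $r$ uses $\beta=\kappa r$ and $\nu=1/(TL)$, so the logarithm is $O(L)$. One copy handles its odd periods and the other its even periods. The feedback $s_k$ is the sum of the rounded gradients assigned in period $k$, which is available by period $k+2$.

Consider the ideal run. If a station $\sigma$ of radius $r_\sigma$ serves $m(\sigma)$ rounds, then $\sum_k\|s_k\|^2\le\kappa r_\sigma m(\sigma)$. There are at most $TL$ stations, and rounding changes the linearized regret by at most $2$. Let $T_\lambda$ be the number of rounds of level $\lambda$. Convexity and (6) give, for all $u\in\mathcal W$,
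$$
\mathcal R_T(u)=O(1+L\|u\|Z),\qquad Z=T_1+\sum_\sigma\Big(\kappa r_\sigma+\sqrt{\kappa r_\sigma m(\sigma)}\Big).\tag{7}
$$

For a station of type $(\lambda,r)$, the summand is at most $2\kappa r\sqrt\lambda+m(\sigma)/\sqrt\lambda$. Charge the first term to the founding round. The expected charge to a round of level $\lambda$ is at most $2/\sqrt\lambda$ per radius. The second terms add up to $T_{2\lambda}/\sqrt\lambda$ over the stations of level $\lambda$. Therefore
$$
\mathbb E[Z]\le4L\;\mathbb E\Big[\sum_\lambda T_\lambda/\sqrt\lambda\Big].\tag{8}
$$

Let $\mathcal P$ attain the minimum in (2). Each cell $\mathcal F$ lies in a ball of radius $\Delta(\mathcal F)$. On $\mathsf G$, property (ii) and $\min\{a,b\}\le\sqrt{ab}$ give
$$
T_\lambda\le\sum_{\mathcal F\in\mathcal P}\min\big\{n(\mathcal F),\,20L\kappa\lambda\Delta(\mathcal F)\big\}\le\sqrt{20L\kappa\lambda}\;H(n).
$$
The complement of $\mathsf G$ contributes at most $T2^{-L}\le1$ to the expectation on the right of (8). The two runs have the same profile on $\mathsf G$, and $H\ge1$. Hence
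$$
\mathbb E[Z]=O\big(L^2\sqrt{L\kappa}\big)\,\mathbb E[H(n)]=O(L^7)\,\mathbb E[H(n)],
$$
where $n$ is now the profile of the real run.

On $\mathsf G$, the real regret satisfies (7). Otherwise it is at most $2UT$, which contributes at most $1$ in expectation. ∎

## C Lower Bounds

### C.1 Proof of Lemma 7

Consider one blind block $v_1,\dots,v_m$, and number its rounds $1,\dots,m$. Condition on all the randomness of the protocol and on the gradients of earlier blocks. This fixes the states of all agents at the start of the block.

*Few predictions are possible.* We claim that the prediction in round $k$ takes at most $2^{\lfloor d/16\rfloor}$ values as the gradients of the block vary. Take a cut of capacity at most $d/16$ that separates $\{(v_i,i):i<k\}$ from $(v_k,k)$. No waiting arc enters the sink side, and no vertex on that side receives a gradient in rounds $1,\dots,k-1$. By induction over time, the states on the sink side up to round $k$ are functions of the bits that cross the cut. This proves the claim.

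*The case $d<16$.* The predictions do not depend on the gradients of the current block. In block $j$, use the gradient $\epsilon_je_1$ throughout, with independent uniform signs $\epsilon_j$. The expected loss of the agents is zero. Khintchine's inequality gives
$$
\mathbb E[\mathcal R_T]=\mathbb E\Big|\sum_jm_j\epsilon_j\Big|\ge\frac12\Big(\sum_jm_j^2\Big)^{1/2}.
$$

*The case $d\ge16$.* We adapt the orthogonal adversary of Abernethy et al. (2008). For each block, draw a fresh $\theta$ uniformly from $\{\pm d^{-1/2}\}^d$. Let $S$ be the sum of the gradients of earlier blocks. In round $t$, let $g_t$ be the orthogonal projection of $\theta$ onto $\{S,w_t\}^\perp$.

Gram–Schmidt applied to $S,w_t$ gives vectors $y,y'$, each of unit length or zero, with
$$
\langle g_t,\theta\rangle=1-\langle\theta,y\rangle^2-\langle\theta,y'\rangle^2.
$$
Under our conditioning, $y$ is fixed and $y'$ lies in a fixed set of size at most $2^{d/16}$. For each unit vector $z$, Hoeffding's inequality gives $\Pr(\langle\theta,z\rangle^2>a)\le2e^{-da/2}$. A union bound and integration over $a$ yield
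$$
\mathbb E\langle g_t,\theta\rangle\ge1-\frac1d-\frac2d\Big(1+\ln\big(2\cdot2^{d/16}\big)\Big)\ge\frac12 .
$$
The gradient sum $G_j$ of block $j$ therefore has $\mathbb E\|G_j\|\ge m_j/2$. These sums are mutually orthogonal, and the agents' loss is zero in every round. By Jensen's inequality,
$$
\mathbb E[\mathcal R_T]=\mathbb E\Big(\sum_j\|G_j\|^2\Big)^{1/2}\ge\Big(\sum_j(\mathbb E\|G_j\|)^2\Big)^{1/2}\ge\frac12\Big(\sum_jm_j^2\Big)^{1/2}.\qquad∎
$$

### C.2 Transmission Times as Coordinates

The next lemma resembles the embeddings of Bourgain (1985) and Rao (1999), whose coordinates are distances to sets. Our coordinates $\tau(S,\cdot)$ let all nodes of $S$ transmit together, so we need Lemma 2 to keep them from collapsing.

**Lemma 11.** *There are nonempty sets $S_1,\dots,S_M$, with $M=O(L^3)$, such that for all nodes $x,y$,*
$$
\max_i|\tau(S_i,x)-\tau(S_i,y)|\ge\frac{\tau(x,y)}{256L^2}.
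$$

**Proof.** Give the nodes distinct binary names of length $L$. For each position, include the set of nodes with a one there, if it is nonempty. This separates every pair by at least $1$, which suffices when $\tau(x,y)\le128L^2$.

Every other pair satisfies $128L^2r<\tau(x,y)\le256L^2r$ for a power of two $r\ge1$. By Lemma 1(c), at most $L$ values of $r$ occur. Fix one, together with its sets $X_j$ from Lemma 2.

Mendel and Naor (2007, Lemma 3.1) show that, for every $\delta>0$, a finite metric space has a random partition into cells of diameter at most $\delta$ such that, for all $x$ and $0<s\le\delta/8$,
$$
\Pr\big(B(x,s)\text{ lies in one cell}\big)\ge\big(|B(x,\delta/8)|/|B(x,\delta)|\big)^{16s/\delta}.
$$
With $\delta=128L^2r$ and $s=8Lr$, this probability is at least $N^{-1/L}\ge1/2$. Keep each cell independently with probability $1/2$, and let $Z$ be the union of the kept cells.

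Given a pair $x,y$ at this scale, let $j$ be the largest index with $x,y\in X_j$. By symmetry, assume $x\notin X_{j+1}$. The two nodes always lie in different cells. So with probability at least $1/8$, the set $Z$ contains $y$ and avoids $B(x,8Lr)$. In that case $S=Z\cap X_j$ has $\tau(S,y)=0$, while $\tau(S,x)>r$ by Lemma 2.

Draw $16L$ independent copies of $Z$, and include all the nonempty sets $Z\cap X_j$. Since $N^2(7/8)^{16L}<1$, some outcome works for every pair at this scale. Over all scales, we use at most $L+32L^3$ sets. ∎

### C.3 Proof of Lemma 8

The first two steps are discrete forms of Frostman's lemma and of the energy argument for random projections (see Mattila, 1995).

*A well-spread subset.* Choose an inclusion-maximal $X\subseteq A$ such that $|X\cap B(v,s)|\le s+1$ for all nodes $v$ and integers $s\ge0$. Call a ball *tight* if equality holds. Every point of $A\setminus X$ lies in a tight ball by maximality, and every $x\in X$ lies in the tight ball $B(x,0)$.

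Select disjoint tight balls greedily, in order of decreasing radius. After their radii $s_i$ are tripled, they cover all tight balls and hence $A$. Thus
$$
\omega(A)\le\sum_i(1+6s_i)\le6|X|.\tag{9}
$$
For $x\in X$, the $k$-th nearest other point of $X$ is at distance at least $k$. Therefore
$$
\sum_{y\in X\setminus\{x\}}\frac1{\tau(x,y)}\le1+\ln N\le L.\tag{10}
$$

*An ordering.* Take the sets of Lemma 11, draw $\xi_1,\dots,\xi_M$ independently and uniformly from $[0,1]$, and define
$$
f(v)=\sum_{i=1}^M\xi_i\,\tau(S_i,v),\qquad\gamma=32LM^2 .
$$
For $x\ne y$, condition on all coefficients except that of the coordinate which separates $x$ and $y$ the most. This gives
$$
\Pr\big(|f(x)-f(y)|\le\gamma\big)\le\frac{512L^2\gamma}{\tau(x,y)}.
$$
Join two points of $X$ when their values of $f$ differ by at most $\gamma$. By (10), some choice of $\xi$ gives a graph of average degree at most $512L^3\gamma=O(L^{10})$. By Turán's theorem and (9), this graph has an independent set of size $m=\Omega(\omega(A)/L^{10})$. List it as $v_1,\dots,v_m$ in increasing order of $f$.

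*The sequence is blind.* Fix $k$. For $i<k$, choose the integer $a$ with $2^a\le k-i<2^{a+1}$. Then $f(v_k)-f(v_i)>\gamma2^a$. Since the coefficients lie in $[0,1]$, one of the $M$ sets $S$ satisfies
$$
\tau(S,v_k)-\tau(S,v_i)>\gamma2^a/M=16LM\cdot2^{a+1}.
$$
Group the nodes $v_i$ by the pair $(a,S)$. There are at most $LM$ groups.

For a group $A'$, Lemma 1(b) gives $\tau(A',v_k)>16LM\cdot2^{a+1}$. Lemma 1(a) then gives
$$
\phi_{2^{a+1}}(A',v_k)<\frac d{16LM}.
$$
All activations in the group occur fewer than $2^{a+1}$ rounds before round $k$, so this bounds their flow to $(v_k,k)$. Summing over the groups bounds the total flow by $d/16$. ∎

### C.4 Proofs of Theorem 6 and Corollary 9

**Proof of Theorem 6.** Build the activation sequence greedily. Among the nodes that still have unused activations, take a longest blind sequence and append it. Repeat until the profile is exhausted. The lengths satisfy $m_1\ge m_2\ge\cdots$. Put $V=\sum_km_k^2$.

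For $a=0,\dots,L-1$, let $A_a$ contain the nodes whose last activation lies in a block of length in $[2^a,2^{a+1})$. These sets partition the active nodes. When the first block of such a length was chosen, all of $A_a$ was still available. Lemma 8 therefore gives $\omega(A_a)=O(L^{10}2^a)$. Moreover, all activations of $A_a$ lie in blocks of length at least $2^a$, so $2^an(A_a)\le V$.

Partition each $A_a$ as in the definition of $\omega(A_a)$, and put the inactive nodes in singletons. By the Cauchy–Schwarz inequality,
$$
H(n)\le\sum_a\sqrt{\omega(A_a)\,n(A_a)}=O\big(L^6\sqrt V\big).
$$
Lemma 7 completes the proof. ∎

**Proof of Corollary 9.** Every profile supported on $A$ has $H(n)\le\sqrt{\omega(A)T}$ by the Cauchy–Schwarz inequality, and $H(n)\le T$ by the partition into singletons. Theorem 4 gives the upper bound.

For the lower bound, take the sequence of Lemma 8 and truncate it to length $T$ if it is longer. The result is blind. If its length is $m$, repeat it $\lfloor T/m\rfloor$ times and fill the remaining rounds with blocks of length one. Lemma 7 gives regret $\Omega(\sqrt{mT})$. ∎

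### C.5 Proof of Theorem 10

**The network.** Join a root to $k$ hubs by paths of length $3k^2$. Join each hub $c\in\mathbb Z_k$ to $k$ leaves $(c,a)$, $a\in\mathbb Z_k$, by paths of length $k$. We call the leaves of one hub a cluster.

There are $k$ phases of $10k^2$ rounds. The first $3k^2$ rounds of a phase form $k$ stages of $3k$ rounds each. Within a stage, leaf $(c,a)$ can be active only in round $1+((c+a)\bmod k)$. Every round without an active leaf activates the root, with gradient $0$. The distances imply the following.

- A leaf can hear about all leaf activations of earlier phases, and about those of earlier stages in its own cluster.
- It cannot hear about the other leaves during the current stage.
- During the stages of a phase, it cannot hear what happens in that phase at the root or in other clusters.

**The sequences.** In each phase, draw $a_1,\dots,a_k$ independently and uniformly from $\mathbb Z_k$. Independently, choose one of the following patterns.

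- *Global*, with probability $q$. In each stage $i$, every cluster $c$ activates $(c,a_i)$ with gradient $+1$.
- *Local $(c,j)$*, with probability $\pi_j=\frac qk(1+\frac1k)^{k-j}$ for each $c\in\mathbb Z_k$ and $1\le j\le k$. In each stage $i<j$, only $(c,a_i)$ is activated, with gradient $+1$. In stage $j$, all leaves of cluster $c$ are activated in a *burst*, with gradient $-1$. No further leaf is activated in this phase.

These patterns never activate two leaves in the same round. Summing a geometric series gives
$$
q+\sum_{i>j}\pi_i=k\pi_j.\tag{11}
$$
The probabilities add up to one when $1/q=1+k\big((1+1/k)^k-1\big)$, so $1/(2k+1)\le q\le1/(k+1)$. After the first global phase, only the root is activated. Let $\mathcal I$ be the set of activation sequences that can occur.

**Proof of (a).** Split the rounds of a given sequence into $2k+1$ groups. One group contains the rounds of the root. For each $c$, one group contains the activations of cluster $c$ outside bursts. For each $a$, one group contains the burst activations of the leaves $(\cdot,a)$. Within each group, a message can travel from each activation to the next in time.

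Each group runs its own dual averaging algorithm and passes on the sum of its gradients, each rounded to a multiple of $1/T$. This needs $O(k\log k)$ bits per link and round. A group of $m$ rounds has regret $O(\sqrt m)$. There are at most $3k^2$ leaf activations, so the total regret is $O(\sqrt T+\sqrt{2k\cdot3k^2})=O(\sqrt T)$.

**Proof of (b).** Consider leaf $(c,a)$ in stage $j$ of a phase that has no global phase before it. Condition on the protocol's randomness, the earlier phases and $a_1,\dots,a_{j-1}$. The leaf is activated with gradient $+1$ with probability $(q+\sum_{i>j}\pi_i)/k$. It is activated with gradient $-1$ with probability $\pi_j$. By (11), these probabilities are equal.

In both cases, everything that can have reached the leaf is the same, so it makes the same prediction. The expected loss of the agents is therefore zero, and
$$
\mathbb E[\mathcal R_T]=\mathbb E\Big|\sum_tg_t\Big|.
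$$

The same calculation shows that the gradient sum of a phase has mean zero. A global phase has sum $k^2$, so a local phase has conditional mean $-qk^2/(1-q)\le-k/3$. All $k$ phases are local with probability $(1-q)^k\ge1/e$. Hence
$$
\mathbb E[\mathcal R_T]\ge\frac{k^2}{3e}=\Omega(T^{2/3}).
$$
The activations and gradients were drawn independently of the protocol, so some fixed outcome gives at least this expected regret. ∎
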